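# The Sharp Range of the Reconstruction Weight in the PHASE Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PHASE loss of Lipman (2021) fits an implicit surface to raw data by adding a reconstruction term, with weight $\lambda$, to a phase transition energy with parameter $\epsilon$. Its rescaling is known to $\Gamma$-converge to a constrained perimeter when $\epsilon^{1/2}\ll\lambda\ll\epsilon^{1/4}$. We replace this sufficient condition by a necessary and sufficient one: convergence holds for every data distribution exactly when $\epsilon^{1/2}\ll\lambda=O(1)$. For general bounded averaging kernels the exact range is $\epsilon^{1/2}\ll\lambda\ll1$. For finite point clouds no upper bound is needed, and the result extends to the full training loss, including its gradient terms.

## 1 Introduction

An *implicit neural representation* stores a surface as the zero set of a network $u:\Omega\to\mathbb R$. To fit such a network to a point cloud or triangle soup $\mathcal X\subset\Omega$, Lipman (2021) proposed the PHASE loss
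$$\mathcal F_\epsilon(u)=\lambda\,\mathcal L(u)+\int_\Omega \epsilon\|\nabla u\|^2+W(u).\tag{1}$$
Here $W$ is a double-well potential, and $\mathcal L$ penalizes the averages of $u$ over small balls around the data. His main theorem (Theorem 2 there) assumes
$$\lambda\epsilon^{-1/2}\to\infty,\qquad \lambda\epsilon^{-1/4}\to0.$$
It concludes that $\epsilon^{-1/2}\mathcal F_\epsilon$ $\Gamma$-converges to a multiple of the perimeter, restricted to occupancy functions with $\mathcal L(u)=0$.

This window forces the weight of the data to vanish. It does not cover a constant weight or a hard constraint, although the benchmark experiments of that paper use $\lambda=10$ with $\epsilon^{1/4}\approx0.3$. The theorem also omits the gradient terms used in training, whose analysis is left there as future work.

Our goal is to determine which weights give the correct limit. Our contributions are as follows.

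| Data | Averaging | Range of $\lambda$ | Status |
|---|---|---|---|
| all distributions | balls | $\epsilon^{1/2}\ll\lambda=O(1)$ | necessary and sufficient (Theorem 1) |
| all distributions | all bounded kernels | $\epsilon^{1/2}\ll\lambda\ll1$ | necessary and sufficient (Theorem 2) |
| a triangle soup | balls | $\epsilon^{1/2}\ll\lambda\ll\epsilon^{-1/2}$ | sufficient (Theorem 3) |
| a finite point cloud, with or without gradient terms | any bounded kernel | $\epsilon^{1/2}\ll\lambda\le\infty$ | necessary and sufficient (Theorem 4) |

For point clouds with disjoint balls we also show that minimizers have zero reconstruction error already at positive $\epsilon$ (Theorem 5).

## 2 Preliminaries

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. We write $B_t(x)$ for an open ball, $|S|$ for volume, and $S^t$ for the open $t$-neighborhood of $S$. We abbreviate
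$$\delta=\sqrt\epsilon .$$
Constants $c,C>0$ do not depend on $\epsilon$.

### 2.1 Sets of finite perimeter

For $u\in \mathrm{BV}(\Omega;\{-1,1\})$ and open $U\subset\Omega$, let $\mathrm{per}_U(u)=\frac12|Du|(U)$. This is the perimeter in $U$ of the interior $\mathcal I=\{u=-1\}$. We use four standard facts (Ambrosio et al., 2000, Chapter 3; Maggi, 2012, Chapters 12 and 15).

**(P1) Extension.** One can extend $u$ to a $\{-1,1\}$-valued function on $\mathbb R^d$ so that $\mathcal I$ is bounded and $P=\frac12|Du|$ is a finite measure with $P(\partial\Omega)=0$. This follows from the BV extension theorem and the coarea formula.

**(P2) De Giorgi's theorem.** $P$ is the restriction of $\mathcal H^{d-1}$ to the reduced boundary of $\mathcal I$. For $P$-a.e. $y$ there is a unit vector $n$ such that, as $\ell\downarrow0$, the functions $u(y+\ell\,\cdot)$ converge to $\operatorname{sign}\langle\cdot,n\rangle$ in $L^1_{\rm loc}$, and the measures $\ell^{1-d}P(y+\ell\,\cdot)$ converge weakly-* to $\mathcal H^{d-1}$ on $n^\perp$.

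**(P3) Relative isoperimetry.** For every ball $B$,
$$\min\{|B\cap\mathcal I|,|B\setminus\mathcal I|\}^{(d-1)/d}\le C_d\,P(B).$$

**(P4) Translations.** For Borel $S$ and $\|z\|<\ell$,
$$\int_S|u(x-z)-u(x)|\,dx\le2\ell\, P(S^\ell).$$

### 2.2 $\Gamma$-convergence

Functionals $\mathcal G_\epsilon$ on $L^1(\Omega)$ $\Gamma$-converge to $\mathcal F_0$ if:

1. *Lim inf.* Whenever $u_\epsilon\to u$, we have $\liminf\mathcal G_\epsilon(u_\epsilon)\ge\mathcal F_0(u)$.
2. *Recovery sequence.* Each $u$ admits $u_\epsilon\to u$ with $\mathcal G_\epsilon(u_\epsilon)\to\mathcal F_0(u)$.

In that case, limits of minimizers of $\mathcal G_\epsilon$ minimize $\mathcal F_0$.

### 2.3 The phase transition energy

We always assume that $W:\mathbb R\to[0,\infty)$ is continuous, vanishes exactly at $\pm1$, and satisfies $W(s)\ge c|s|$ for large $|s|$. Where stated, we also assume:

**(D)** $W$ is differentiable at $-1$ and at $1$.

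The PHASE potential $(1-|s|)^2$ and the quartic $(1-s^2)^2$ satisfy all these conditions. Put
$$\mathcal E_\epsilon(u;U)=\int_U\delta\|\nabla u\|^2+\frac{W(u)}{\delta},\qquad\sigma_0=2\int_{-1}^1\sqrt W .$$
Let $\mathcal E_\epsilon(u)=\mathcal E_\epsilon(u;\Omega)$ on $W^{1,2}(\Omega)$, and $+\infty$ elsewhere. We use the classical compactness theorem and lower bound (Modica, 1987; Sternberg, 1988; Fonseca and Tartar, 1989).

**(M)** If $\epsilon_k\to0$ and $\sup_k\mathcal E_{\epsilon_k}(u_k)<\infty$, then $(u_k)$ is precompact in $L^1(\Omega)$. If moreover $u_k\to u$, then $u\in\mathrm{BV}(\Omega;\{-1,1\})$, and for every open $U\subset\Omega$,
$$\liminf_k\mathcal E_{\epsilon_k}(u_k;U)\ge\sigma_0\,\mathrm{per}_U(u).$$

## 3 Method

The data is a Borel probability measure $\nu$ on a Borel set $\mathcal X\subset\Omega$, and the reconstruction loss is
$$\mathcal L(u)=\int_{\mathcal X}\Big|\int_\Omega u\,\varphi_x\Big|\,d\nu(x).$$
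The standard choice is the *ball kernel* $\varphi_x=\mathbf 1_{B_x}/|B_x|$. Here $B_x=B_r(x)$, the radius $r$ is fixed, and $B_x\subset\Omega$ for all $x\in\mathcal X$.

Lipman observes that his theorem also holds for a general *bounded kernel*. By this we mean a bounded nonnegative Borel function $(x,y)\mapsto\varphi_x(y)$ with $\mathcal L(1)>0$.

We allow $\lambda=\lambda(\epsilon)\in(0,\infty]$, with the convention $\infty\cdot0=0$. Thus $\lambda=\infty$ imposes the constraint $\mathcal L(u)=0$. The rescaled loss and its intended limit are
$$\mathcal G_\epsilon=\epsilon^{-1/2}\mathcal F_\epsilon=\mathcal E_\epsilon+\frac\lambda\delta\,\mathcal L,$$
$$\mathcal F_0(u)=\begin{cases}\sigma_0\,\mathrm{per}_\Omega(u)&u\in\mathrm{BV}(\Omega;\{-1,1\})\text{ and }\mathcal L(u)=0,\\+\infty&\text{otherwise.}\end{cases}$$

### 3.1 The range of the reconstruction weight

**Theorem 1.** *Assume (D), and use the ball kernel with a radius $r$ such that $\Omega$ contains a closed ball of radius $r$. Then $\mathcal G_\epsilon$ $\Gamma$-converges to $\mathcal F_0$ for every data distribution $\nu$ if and only if*
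$$\lambda\epsilon^{-1/2}\to\infty\qquad\text{and}\qquad\limsup_{\epsilon\downarrow0}\lambda<\infty .$$
*If $\limsup\lambda=\infty$, convergence fails for some $\nu$ on a compact set with a single accumulation point. If in addition $\Omega$ is a ball of radius sufficiently close to $r$, this $\nu$ can be chosen so that*
$$\limsup_{\epsilon\downarrow0}\,\inf\mathcal G_\epsilon>\inf\mathcal F_0 .$$

For $\lambda=\epsilon^\alpha$, the range $\alpha\in(\frac14,\frac12)$ therefore becomes exactly $\alpha\in[0,\frac12)$. The endpoint $\alpha=0$ is lost for general kernels.

**Theorem 2.** *$\mathcal G_\epsilon$ $\Gamma$-converges to $\mathcal F_0$ for every $\nu$ and every bounded kernel if and only if $\lambda\epsilon^{-1/2}\to\infty$ and $\lambda\to0$.*

For triangle soups the weight may diverge.

**Theorem 3.** *Assume (D) and $d\ge3$, and use the ball kernel. Let $\nu$ be normalized area on a finite union of $(d-1)$-simplices. If $\lambda\epsilon^{-1/2}\to\infty$ and $\lambda\epsilon^{1/2}\to0$, then $\mathcal G_\epsilon$ $\Gamma$-converges to $\mathcal F_0$.*

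**Intuition and proof idea.** An upper bound on $\lambda$ matters only for the recovery sequence. The usual construction first replaces $\mathcal I$ by a smooth set, which disturbs the constraints. We instead build the transition layer directly on $\mathcal I$. The resulting error has $L^1$ norm $O(\delta)$, which suffices when $\lambda\to0$.

For a constant weight we need $\mathcal L=o(\delta)$. By (D), a correction of mass $O(\delta)$ costs asymptotically no energy if it is spread over a width $\eta\gg\delta$. We may therefore subtract a mollified copy of the error. After that, $B_x$ sees only the error within distance $\eta$ of $\partial B_x$. This is $o(\delta)$ unless $\partial B_x$ shares positive area with the interface. There are at most countably many such spheres, and we correct them individually.

The same spheres obstruct unbounded weights. Along one of them, the function $x\mapsto\int_{B_x}u$ can fail to be differentiable, and its zero set can have a conical tip. For $v\in W^{1,2}$, the corresponding function is $C^1$. If it nearly vanishes on that cone, its gradient $\int_{B_x}\nabla v$ must nearly vanish at the tip. This additional constraint is absent from $\mathcal F_0$ and costs a fixed amount of energy.

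Full proofs are in Appendices A and B.

### 3.2 Point clouds and additional losses

Let $\mathcal X=\{x_1,\dots,x_N\}$, each point having positive probability. The training loss of Lipman (2021) is $\mathcal F_\epsilon+\mu\mathcal N$, where $\mathcal N$ is one of
$$\int_{\mathcal X}\|n(x)-\nabla w(x)\|^p\,d\nu,\qquad\int_{\mathcal X}\big|1-\|\nabla w(x)\|\big|^p\,d\nu .$$
Here $p>0$, the $n(x)$ are given unit normals, and
$$w=-\sqrt\epsilon\,\operatorname{sign}(u)\log(1-|u|).$$
We set $\mathcal N(u)=+\infty$ unless $u$ is $C^1$ near $\mathcal X$ with $|u|<1$ on $\mathcal X$.

**Theorem 4.** *Assume (D). For any finite point cloud, any bounded kernel and any $\mu=\mu(\epsilon)\in[0,\infty]$, the functionals $\epsilon^{-1/2}(\mathcal F_\epsilon+\mu\mathcal N)$ $\Gamma$-converge to $\mathcal F_0$ if and only if $\lambda\epsilon^{-1/2}\to\infty$.*

In particular, the normals have no effect on the limit functional, however heavily they are weighted.

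For minimizers, even the scaling $\lambda\sim\sqrt\epsilon$ is admissible if the balls are disjoint.

**Theorem 5.** *Assume (D), and use the ball kernel on a finite point cloud with pairwise disjoint balls. There are $\kappa,\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$ and $\lambda\ge\kappa\sqrt\epsilon$, every minimizer of $\mathcal F_\epsilon$ satisfies $\mathcal L=0$. As $\epsilon\downarrow0$, these minimizers converge along subsequences to minimizers of $\mathcal F_0$.*

Both theorems are proved in Appendix C.

## 4 Previous work

The loss, the limit functional and the lim inf argument are due to Lipman (2021), who adapted the theory of Modica (1987) and Sternberg (1988). We know of no later enlargement of his range of weights.

Recent analyses of related losses address different questions. Weidemaier et al. (2025) prove existence of minimizers for a neural heat method. Weidemaier et al. (2026) study an Ambrosio–Tortorelli loss for the medial axis, and construct a recovery sequence under a regularity assumption. Feng et al. (2026) discuss the relation between phase fields and viscous eikonal equations.

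Several of our tools have precedents. Obtaining upper bounds by mollifying an arbitrary BV function, without a density argument, is an idea of Conti and De Lellis (2007) and Poliakovsky (2008). Lemma 1 is a scalar version with a localized error estimate. Restoring finitely many integral constraints by a small correction is customary for mass constraints. Theorem 5 follows the exact penalization principle of Aguilera et al. (1986) and Esposito and Fusco (2011), and uses domain variations as Luckhaus and Modica (1989) do for the Lagrange multiplier.

The new steps are the simultaneous correction of infinitely many ball constraints and the counterexamples that locate the thresholds.

## 5 Conclusions

The PHASE loss has its intended limit for all data precisely when the reconstruction weight is bounded and dominates $\sqrt\epsilon$. Boundedness is unnecessary for finite point clouds, but a single accumulation point can make it necessary.

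We do not know whether the upper exponent in Theorem 3 is optimal. We have treated the gradient terms only for finite data, and we have not addressed convergence of $w$ to a distance function. Like the original theorem, our results concern the loss on $W^{1,2}(\Omega)$ rather than on a fixed network architecture.

## References

- Aguilera, N., Alt, H. W., and Caffarelli, L. A. An optimization problem with volume constraint. *SIAM J. Control Optim.* 24, 1986.
- Ambrosio, L., Fusco, N., and Pallara, D. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
- Bokowski, J. and Sperner, E. Zerlegung konvexer Körper durch minimale Trennflächen. *J. Reine Angew. Math.* 311/312, 1979.
- Conti, S. and De Lellis, C. Sharp upper bounds for a variational problem with singular perturbation. *Math. Ann.* 338, 2007.
- Esposito, L. and Fusco, N. A remark on a free interface problem with volume constraint. *J. Convex Anal.* 18, 2011.
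- Feng, N., Gkioulekas, I., and Crane, K. Points as tori: fast pointwise signed distance for point clouds. arXiv:2607.16946, 2026.
- Fonseca, I. and Tartar, L. The gradient theory of phase transitions for systems with two potential wells. *Proc. Roy. Soc. Edinburgh A* 111, 1989.
- Lipman, Y. Phase transitions, distance functions, and implicit neural representations. *ICML*, PMLR 139, 2021. arXiv:2106.07689.
- Luckhaus, S. and Modica, L. The Gibbs–Thompson relation within the gradient theory of phase transitions. *Arch. Rational Mech. Anal.* 107, 1989.
- Maggi, F. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge, 2012.
- Modica, L. The gradient theory of phase transitions and the minimal interface criterion. *Arch. Rational Mech. Anal.* 98, 1987.
- Poliakovsky, A. A general technique to prove upper bounds for singular perturbation problems. *J. Anal. Math.* 104, 2008. See also arXiv:1112.2305.
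- Ros, A. The isoperimetric problem. In *Global Theory of Minimal Surfaces*, Clay Math. Proc. 2, 2005.
- Sternberg, P. The effect of a singular perturbation on nonconvex variational problems. *Arch. Rational Mech. Anal.* 101, 1988.
- Weidemaier, S., Hartwig, F., Sassen, J., Conti, S., Ben-Chen, M., and Rumpf, M. SDFs from unoriented point clouds using neural variational heat distances. arXiv:2504.11212, 2025.
- Weidemaier, S., Norden-Smoch, C., and Rumpf, M. Medial axis aware learning of signed distance functions. arXiv:2604.16512, 2026.

## A $\Gamma$-convergence

We prove sufficiency in Theorems 1–3.

### A.1 Lim inf part

Suppose $\lambda/\delta\to\infty$ and $u_\epsilon\to u$. We may assume $\liminf\mathcal G_\epsilon(u_\epsilon)<\infty$ and pass to a sequence realizing this value. Along it, $\mathcal L(u_\epsilon)\le C\delta/\lambda\to0$. Since $\mathcal L$ is Lipschitz on $L^1(\Omega)$, we get $\mathcal L(u)=0$. Now (M) gives $\liminf\mathcal G_\epsilon(u_\epsilon)\ge\mathcal F_0(u)$.

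### A.2 Recovery sequence part

If $\mathcal F_0(u)=\infty$, the constant sequence works by A.1. Fix $u$ with $\mathcal F_0(u)<\infty$ and extend it by (P1). By a diagonal argument, it suffices to find sequences $u_\epsilon\to u$ with $\limsup\mathcal G_\epsilon(u_\epsilon)$ arbitrarily close to $\mathcal F_0(u)$.

Let $\rho\ge0$ be a smooth radial function of integral one that is positive exactly on $B_1(0)$. Put $\rho_\ell=\ell^{-d}\rho(\cdot/\ell)$.

**Lemma 1.** *For each $\theta>0$ there are $T,C>0$ and functions $v=v_\epsilon\in C^1(\mathbb R^d;[-1,1])$ such that:*

*(a) $\limsup\mathcal E_\epsilon(v)\le(\sigma_0+\theta)\,\mathrm{per}_\Omega(u)$;*

*(b) $|\{|v|<1\}|\le C\delta$ and $\|\nabla v\|_\infty\le C/\delta$;*

*(c) $\int_S|v-u|\le C\delta\,P(S^{T\delta})$ for every Borel set $S$.*

*Proof.* First choose $q\in C^1(\mathbb R;[-1,1])$ and $T$ such that $q(t)=\pm1$ for $\pm t\ge T/2$ and
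$$\int_{\mathbb R} q'^2+W(q)\le\sigma_0+\theta .$$
To obtain $q$, solve $q'=\sqrt{W(q)+a}$ from $-1$ to $1$ and extend by constants. This profile has energy at most $2\int_{-1}^1\sqrt{W+a}$. Take $a>0$ small and mollify slightly.

Let $p(t)=\int\rho(z)\operatorname{sign}(t-z_d)\,dz$. It is a smooth odd bijection of $[-1,1]$, with $p'>0$ on $(-1,1)$. Define $g$ on $[-1,1]$ by $g(p(t))=q(Tt)$. Then $g$ is $C^1$, and $g(s)=\pm1$ for $\pm s\ge p(\frac12)$. Set
$$\ell=T\delta,\qquad m=\rho_\ell*u,\qquad v=g(m).$$
Since $u=g(u)$, we have $|v-u|\le C|m-u|$, so (P4) gives (c). Also $\|\nabla m\|_\infty\le C/\ell$, which gives the gradient bound in (b).

Let $Z=\{|m|\le p(\frac12)\}$. For $x\in Z$, both $\mathcal I$ and its complement occupy at least a fixed fraction of $B_\ell(x)$. By (P3),
$$P(B_\ell(x))\ge c\,\ell^{d-1}\qquad(x\in Z).\tag{2}$$
For Borel $F\ge0$ vanishing outside $Z$, Fubini's theorem gives
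$$\frac1\ell\int F\,dx=\int\!\!\int_{B_1(0)}\frac{F(y+\ell z)}{\ell^{1-d}P(B_\ell(y+\ell z))}\,dz\,dP(y),\tag{3}$$
where the quotient is zero if $y+\ell z\notin Z$. Taking $F=\mathbf 1_Z$ and using (2) gives $|Z|\le C\delta$. This completes (b).

Next, $\mathcal E_\epsilon(v)$ equals the left side of (3) for
$$F=\mathbf 1_\Omega\Big(T^{-1}g'(m)^2\|\ell\nabla m\|^2+T\,W(g(m))\Big).$$
By (2), the quotient in (3) is uniformly bounded. For $y\notin\overline\Omega$ it eventually vanishes, and $P(\partial\Omega)=0$.

Take $y\in\Omega$ as in (P2), and $z\in B_1(0)$, and put $t=\langle z,n\rangle$. Then $m(y+\ell z)\to p(t)$ and $\ell\nabla m(y+\ell z)\to p'(t)n$. Hence the numerator tends to
$$T\big(q'(Tt)^2+W(q(Tt))\big).$$
The denominator tends to $\mathcal H^{d-1}(n^\perp\cap B_1(z))$, because the limit measure gives no mass to $\partial B_1(z)$. This number is exactly the area of the slice of $B_1(0)$ at height $t$. Integrating slice by slice, dominated convergence yields
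$$\lim\mathcal E_\epsilon(v)=P(\Omega)\int_{-1}^1T\big(q'(Tt)^2+W(q(Tt))\big)\,dt\le(\sigma_0+\theta)P(\Omega).\qquad\square$$

**Sufficiency in Theorem 2.** By (c), $\|v-u\|_{L^1}\le C\delta$. Since $\mathcal L(u)=0$, it follows that $(\lambda/\delta)\mathcal L(v)\le C\lambda\to0$. Combine this with (a) and let $\theta\downarrow0$. $\square$

For the rest of this appendix assume (D), and fix $\theta$ and $v$. Call a family $h=h_\epsilon\in W^{1,2}(\Omega)$ *negligible* if
$$\|h\|_\infty\le C,\qquad\|h\|_{L^1}\le C\delta,\qquad\delta^{-1}\|h\|_{L^2}^2+\delta\|\nabla h\|_{L^2}^2\to0 .$$
Finite linear combinations of negligible families are negligible.

**Lemma 2.** *If $h$ is negligible, then $v+h\to u$ in $L^1(\Omega)$ and $\mathcal E_\epsilon(v+h)\le\mathcal E_\epsilon(v)+o(1)$.*

*Proof.* The convergence is immediate. The gradient term changes by $o(1)$, by Cauchy–Schwarz. For the potential term, fix $a\in(0,1)$. Let $\omega$ be the modulus of continuity of $W$ on $[-2,2]$, and put
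$$\beta(a)=\max_\pm\sup_{0<|t|\le a}\frac{W(\pm1+t)}{|t|}.$$
By (D), $\beta(a)\to0$ as $a\downarrow0$. Split $\Omega$ into three sets.

- The set $\{|h|>a\}$ has measure $o(\delta)$, and $W(v+h)$ is bounded there.
- The set $\{|h|\le a,\ |v|<1\}$ has measure at most $C\delta$, and there $W(v+h)\le W(v)+\omega(a)$.
- On $\{|h|\le a,\ |v|=1\}$ we have $W(v+h)\le\beta(a)|h|$.

Therefore
$$\frac1\delta\int_\Omega W(v+h)-W(v)\le o(1)+C\omega(a)+C\beta(a).$$
Let $\epsilon\downarrow0$ and then $a\downarrow0$. $\square$

Write $\Sigma(x,t)=\{y:\ |\,\|y-x\|-r\,|\le t\}$ for the shell around $\partial B_x$. For the ball kernel, the set $\mathcal X_0=\{x\in\mathcal X:\int_{B_x}u=0\}$ has full $\nu$-measure.

**Lemma 3.** *Let $\eta\to0$ and $\eta/\delta\to\infty$. Put $f=v-u$ and $\tilde v=v-\rho_\eta*f$. Then $\rho_\eta*f$ is negligible, and for small $\epsilon$,*
$$\Big|\int_{B_x}\tilde v\Big|\le C\delta\,P(\Sigma(x,2\eta))\qquad\text{for all }x\in\mathcal X_0.\tag{4}$$

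*Proof.* Let $h=\rho_\eta*f$, and assume $T\delta\le\eta$. We have $\|h\|_\infty\le2$, $\|h\|_{L^1}\le C\delta$, and
$$\delta\|\nabla h\|_{L^2}^2\le C\delta\eta^{-2}\|f\|_{L^2}^2\le C\delta^2\eta^{-2}\to0 .$$
Lemma 1(c) gives $|h(x)|\le C\delta\eta^{-d}P(B_{2\eta}(x))$. Apply this to one factor of $h^2$, use Fubini, and then apply it to the other factor:
$$\frac1\delta\int h^2\le C\int\eta^{-d}\!\int_{B_{2\eta}(y)}|h|\,dx\,dP(y)\le C\int\min\Big\{1,\ \frac\delta\eta\cdot\frac{P(B_{4\eta}(y))}{\eta^{d-1}}\Big\}\,dP(y).$$
By (P2), $P(B_{4\eta}(y))=O(\eta^{d-1})$ for $P$-a.e. $y$. The last integral therefore tends to zero by dominated convergence, and $h$ is negligible.

For $x\in\mathcal X_0$,
$$\int_{B_x}\tilde v=\int_{B_x}(f-\rho_\eta*f)=\int f\,\big(\mathbf 1_{B_x}-\rho_\eta*\mathbf 1_{B_x}\big).$$
The last factor is bounded by one and vanishes outside $\Sigma(x,\eta)$. Lemma 1(c) now gives (4). $\square$

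**Sufficiency in Theorem 1.** Take $\eta=\sqrt\delta$. Distinct spheres intersect in an $\mathcal H^{d-1}$-null set, and $P$ is finite. Hence the points $x\in\mathcal X_0$ with $P(\partial B_x)>0$ form a finite or countable list $x_1,x_2,\dots$. At every other point of $\mathcal X_0$, the right side of (4) is $o(\delta)$.

Choose an odd $\zeta\in C_c^\infty(-1,1)$ with $\int_{-1}^0\zeta=1$, and define
$$\psi_i(y)=\frac{\zeta\big((\|y-x_i\|-r)/\eta\big)}{\eta\,\mathcal H^{d-1}(\mathbb S^{d-1})\,\|y-x_i\|^{d-1}} .$$
Let $de$ be the uniform probability measure on $\mathbb S^{d-1}$. Polar coordinates give
$$\int_{B_x}\psi_i=\int_{\mathbb S^{d-1}}\int_{-1}^1\zeta(s)\,\mathbf 1_{B_x}\big(x_i+(r+\eta s)e\big)\,ds\,de .$$
This is uniformly bounded, and it equals $1$ for $x=x_i$. For $x\ne x_i$ it tends to $0$. Indeed, $x_i+re\notin\partial B_x$ for almost every $e$. For such $e$ the indicator is eventually constant in $s$, and $\int\zeta=0$.

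Put $a_i=\int_{B_{x_i}}\tilde v$, so that $|a_i|\le C\delta$. The function $a_i\psi_i$ is bounded by $C\delta/\eta$, its gradient is bounded by $C\delta/\eta^2$, and its support has measure at most $C\eta$. It is therefore negligible. Fix $N$ and set
$$u_\epsilon=\tilde v-\sum_{i\le N}a_i\psi_i .$$
By Lemmas 1–3, $u_\epsilon\to u$ and $\limsup\mathcal E_\epsilon(u_\epsilon)\le(\sigma_0+\theta)\,\mathrm{per}_\Omega(u)$.

The functions $x\mapsto\delta^{-1}|\int_{B_x}u_\epsilon|$ are bounded on $\mathcal X_0$, uniformly in $\epsilon$. They tend to zero at $x_1,\dots,x_N$ and at all points outside the list. At $x_i$ with $i>N$, their upper limit is at most a constant $C$ independent of $i$ and $N$, by (4). The reverse Fatou lemma gives
$$\limsup\frac\lambda\delta\,\mathcal L(u_\epsilon)\le C\,(\limsup\lambda)\sum_{i>N}\nu(\{x_i\}).$$
Let $N\to\infty$ and then $\theta\downarrow0$. $\square$

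**Proof of Theorem 3.** For $t<r$, a hyperplane at distance $s$ from $y$ meets $\Sigma(y,t)$ in a set of area
$$c_d\Big[\big((r+t)^2-s^2\big)_+^{(d-1)/2}-\big((r-t)^2-s^2\big)_+^{(d-1)/2}\Big].$$
Since $d\ge3$, this is at most $Ct$, uniformly in $s$. Hence $\nu(\Sigma(y,t))\le Ct$ for all $y$. Integrating (4) and using Fubini,
$$\frac\lambda\delta\,\mathcal L(\tilde v)\le C\lambda\int\nu(\Sigma(y,2\eta))\,dP(y)\le C\lambda\eta .$$
Choose $\eta=\sqrt{\delta/(1+\lambda)}$. Because $\lambda\delta\to0$, we have $\eta/\delta\to\infty$ and $(1+\lambda)\eta\to0$. Apply Lemmas 1–3 and let $\theta\downarrow0$. $\square$

## B Necessity of the conditions

If $\lambda/\delta$ is bounded along a sequence $\epsilon_k\to0$, then so is $\mathcal G_{\epsilon_k}(1)$, whereas $\mathcal F_0(1)=\infty$. The condition $\lambda\epsilon^{-1/2}\to\infty$ is thus necessary in Theorems 1 and 2. It remains to treat the upper bounds.

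### B.1 The ball kernel

Translate so that $B=B_r(0)$ has closure in $\Omega$. Let $A=\mathcal H^{d-1}(B\cap\{y_d=0\})$. Below, $Dv(B)\in\mathbb R^d$ is the value of the vector measure $Dv$ on $B$.

**Lemma 4.** *There is $c_0>0$, depending only on $W$, with the following property. Suppose $\epsilon_k\to0$, $v_k\to v$ in $L^1(\Omega)$, $\sup_k\mathcal E_{\epsilon_k}(v_k)<\infty$, and $\int_B\nabla v_k\to0$. Then*
$$\liminf_k\mathcal E_{\epsilon_k}(v_k)\ge\sigma_0\,\mathrm{per}_{\Omega\setminus\partial B}(v)+c_0\big(\|Dv(B)\|-A/2\big)_+ .$$

*Proof.* Choose a Lipschitz $\Theta\in C^1(\mathbb R)$ that equals $\pm1$ near $\pm1$ and satisfies $|\Theta(s)-s|\le\frac14$. Away from the wells, $W$ has a positive lower bound. Thus $c_0|\Theta'|\le2\sqrt W$ for some $c_0>0$, and for every Borel $S\subset\Omega$,
$$c_0\int_S\|\nabla\Theta(v_k)\|\le\mathcal E_{\epsilon_k}(v_k;S).$$
For any unit vector $e$, the divergence theorem gives
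$$\Big|\int_B\partial_e\big(v_k-\Theta(v_k)\big)\Big|\le\frac14\int_{\partial B}|\langle n,e\rangle|=\frac A2 .$$
Hence $\limsup_k\|\int_B\nabla\Theta(v_k)\|\le A/2$.

Let $r'<r$, and take $\chi\in C_c^\infty(B;[0,1])$ equal to one on $B'=B_{r'}(0)$. Since $\Theta(v_k)\to\Theta(v)=v$ in $L^1$, we have $\int\chi\nabla\Theta(v_k)\to\int\chi\,dDv$. Therefore
$$\liminf_k\mathcal E_{\epsilon_k}(v_k;B\setminus B')\ge c_0\liminf_k\Big\|\int_B(1-\chi)\nabla\Theta(v_k)\Big\|\ge c_0\Big(\Big\|\int\chi\,dDv\Big\|-\frac A2\Big)_+ .$$
Add the bound (M) on $B'\cup(\Omega\setminus\overline B)$, and let $r'\uparrow r$. $\square$

**The shape.** Let $K=B\cap\{y_d>r-b\}$ be a small cap. Let $K'$ be the ball centered at $-\frac r2e_d$ with $|K'|=|K|$. Let $\tau$ be the sum of their perimeters in $\mathbb R^d$. Take $b>0$ so small that $K\subset\{y_d>0\}$, $\overline{K'}\subset B\cap\{y_d<0\}$, and
$$\tau<\min\Big\{\frac A2,\ \frac{c_0A}{4\sigma_0}\Big\}.$$
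Define
$$u=\operatorname{sign}(y_d)-2\cdot\mathbf 1_K+2\cdot\mathbf 1_{K'}\in\mathrm{BV}(\Omega;\{-1,1\}).$$
Then $\|Du(B)\|\ge2A-2\tau\ge A$ and $\mathrm{per}_{\Omega\setminus\partial B}(u)\ge\mathrm{per}_\Omega(u)-\tau$. For $v=u$, the right side in Lemma 4 is therefore at least
$$\sigma_0\,\mathrm{per}_\Omega(u)+c_0A/4 .\tag{5}$$

**The zero set of its averages.** Write $a_v(x)=\int_{B_x}v$. Near the origin, $a_u$ is Lipschitz and
$$a_u(x)=\alpha(x_d)+2|K\setminus B_x|,\qquad\alpha(s)=\int_{B+se_d}\operatorname{sign}(y_d)\,dy=2As+o(s).$$
In particular $a_u(0)=0$. For small $t>0$, slicing $K$ along lines parallel to $e_1$ gives
$$a_u(te_1)=2|K\setminus(K+te_1)|\ge ct .$$
On the other hand, $|K\setminus B_x|\le|K\setminus(K+x)|\le\tau\|x\|$. Hence
$$a_u(te_1-te_d)\le-2At+2\sqrt2\,\tau t+o(t)<0 .$$
So $a_u(te_1-s(t)e_d)=0$ for some $s(t)\in(0,t)$. The Lipschitz bound forces $s(t)\ge c't$, with $c'>0$ independent of $t$. By axial symmetry, $a_u$ vanishes on
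$$Y_t=\{0\}\cup\{\pm te_j-s(t)e_d:\ 1\le j<d\}.$$

**The data.** Suppose $\limsup\lambda=\infty$. Choose $\epsilon_k\downarrow0$, with $\epsilon_1$ small, such that $\lambda_k=\lambda(\epsilon_k)\ge8^k$. Put $\delta_k=\sqrt{\epsilon_k}$ and $t_k=2^{-k}\delta_k$. Define
$$\mathcal X=\bigcup_{k\ge1}Y_{t_k},\qquad\nu=\sum_{k\ge1}2^{-k}\,\mathrm{Unif}(Y_{t_k}).$$
The set $\mathcal X$ is compact and accumulates only at $0$. Moreover $\mathcal L(u)=0$, so $\mathcal F_0(u)=\sigma_0\,\mathrm{per}_\Omega(u)$.

**The additional constraint.** We claim that
$$\sup_k\mathcal G_{\epsilon_k}(v_k)<\infty\quad\Longrightarrow\quad\int_B\nabla v_k\to0,\tag{6}$$
and likewise along any subsequence. For $x\in Y_{t_k}$, the bound on the reconstruction term gives
$$|a_{v_k}(x)|\le C2^k\mathcal L(v_k)\le C2^k\delta_k/\lambda_k\le C2^{-k}t_k .$$
Near the origin, $a_{v_k}$ is $C^1$ with gradient $\int_{B_x}\nabla v_k$. By Cauchy–Schwarz,
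$$\|\nabla a_{v_k}(x)-\nabla a_{v_k}(0)\|\le|B_x\triangle B|^{1/2}\,\|\nabla v_k\|_{L^2}\le C\big(\|x\|/\delta_k\big)^{1/2}.$$
Together, these estimates yield
$$|\langle\nabla a_{v_k}(0),x\rangle|\le C2^{-k/2}t_k\qquad(x\in Y_{t_k}).$$
Take the difference and the sum of the two points $\pm t_ke_j-s(t_k)e_d$, and use $s(t_k)\ge c't_k$. Every component of $\nabla a_{v_k}(0)$ is then $O(2^{-k/2})$. This proves (6).

A recovery sequence for $u$ would satisfy (6). Lemma 4 and (5) would then give
$$\mathcal F_0(u)\ge\mathcal F_0(u)+c_0A/4,$$
which is impossible. Thus $\Gamma$-convergence fails.

**Minimal values.** We use the solution of the isoperimetric problem in a ball. A subset of $B$ of volume $|B|/2$ has perimeter at least $A$ in $B$, with equality only for half-balls, up to null sets (Bokowski and Sperner, 1979; see also Ros, 2005).

For $v\in\mathrm{BV}(B;\{-1,1\})$ with $\int_Bv=0$, let
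$$J(v)=\sigma_0\,\mathrm{per}_B(v)+c_0\big(\|Dv(B)\|-A/2\big)_+ .$$
We claim that $\gamma=\inf J-\sigma_0A$ is positive. Otherwise there are $v_j$ with $J(v_j)\to\sigma_0A$, and hence $\mathrm{per}_B(v_j)\to A$. By BV compactness and lower semicontinuity, a subsequence converges in $L^1$ to the occupancy function $v$ of a half-ball. The total variations also converge, so no mass of $|Dv_j|$ escapes to $\partial B$, and $Dv_j(B)\to Dv(B)$. This vector has norm $2A$. Thus $J(v_j)\to\sigma_0A+\frac32c_0A$, a contradiction.

The number $\gamma$ depends only on $d$, $r$ and $W$. Let $\Omega=B_R(0)$, and take $R-r>0$ and $\tau$ so small that
$$\inf\mathcal F_0\le\mathcal F_0(u)\le\sigma_0\big(A(R/r)^{d-1}+\tau\big)<\sigma_0A+\gamma .$$
Suppose $\liminf_k\inf\mathcal G_{\epsilon_k}$ is finite, since otherwise there is nothing to prove. Take almost minimizers along a subsequence realizing it. By (M) and the argument of A.1, a further subsequence converges to some $v$ with $\mathcal L(v)=0$. The origin is an atom of $\nu$, so $\int_Bv=0$. By (6) and Lemma 4,
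$$\liminf_k\,\inf\mathcal G_{\epsilon_k}\ge J(v)\ge\sigma_0A+\gamma>\inf\mathcal F_0 .$$
This completes the proof of Theorem 1. $\square$

### B.2 General kernels

Translate so that $Q=(-b,b)^d\subset\Omega$, and let $u=\operatorname{sign}(y_d)$. Take any nonatomic $\nu$. It carries Borel functions $r_k:\mathcal X\to\{-1,1\}$, $k\ge0$, that are orthonormal in $L^2(\nu)$ and have mean zero. Define
$$Q_k=Q\cap\{2^{-k-1}b<|y_d|<2^{-k}b\},\qquad\xi_k=u\,\big(\mathbf 1_{Q_k}-2\cdot\mathbf 1_{Q_{k+1}}\big),$$
$$\varphi_x=3\cdot\mathbf 1_Q+\sum_{k\ge0}r_k(x)\,\xi_k .$$
Then $0\le\varphi_x\le6$ and $\mathcal L(1)=3|Q|$. Also $\mathcal L(u)=0$, because $\int_Qu=0$ and $|Q_k|=2|Q_{k+1}|$.

For $v\in W^{1,2}(\Omega)$, let $m_k$ be the average of $uv$ over $Q_k$. By orthonormality,
$$|Q_k|\,|m_k-m_{k+1}|=\Big|\int v\,\xi_k\Big|=\Big|\int r_k(x)\Big(\int v\,\varphi_x\Big)d\nu(x)\Big|\le\mathcal L(v).$$
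Summing gives $|m_0-m_k|\le C2^k\mathcal L(v)$.

The number $2m_k$ is the average of $v(y',y_d)-v(y',-y_d)$ over $Q_k\cap\{y_d>0\}$. Hence
$$|m_k|\le C\int_{Q\cap\{|y_d|<2^{-k}b\}}|\partial_dv|\le C2^{-k/2}\|\nabla v\|_{L^2}.$$
For every $k$ we obtain
$$|m_0|\le C2^k\mathcal L(v)+C2^{-k/2}\|\nabla v\|_{L^2}.\tag{7}$$

Let $v_\epsilon$ be a recovery sequence for $u$. Then $m_0\to1$ and $\|\nabla v_\epsilon\|_{L^2}\le C\delta^{-1/2}$. Choose $k$ with $a\delta/2<2^{-k}\le a\delta$, where $a>0$ is fixed so small that the last term in (7) is at most $\frac12$. Then $\mathcal L(v_\epsilon)\ge c\delta$ for small $\epsilon$. By (M),
$$\mathcal F_0(u)=\lim\mathcal G_\epsilon(v_\epsilon)\ge\mathcal F_0(u)+c\limsup\lambda .$$
Hence $\lambda\to0$. This completes the proof of Theorem 2. $\square$

## C Point clouds

**Proof of Theorem 4.** Take any $u\in\mathrm{BV}(\Omega;\{-1,1\})$, and let $v$ be as in Lemma 1. Neither Lemma 1 nor Lemma 2 uses $\mathcal L(u)=0$. If no normals are given, choose the unit vectors $n(x_i)$ arbitrarily.

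We first make $\mathcal N$ vanish. Points have zero $W^{1,2}$-capacity for $d\ge2$. So there are $\chi_i\in C_c^\infty(B_\delta(x_i);[0,1])$, equal to one near $x_i$, with $\|\chi_i\|_{W^{1,2}}\le\delta^2$. For small $\epsilon$ their supports are disjoint. Set
$$h(y)=\sum_i\chi_i(y)\Big(\frac{\langle n(x_i),y-x_i\rangle}{\delta}-v(y)\Big).$$
Then $\|h\|_\infty\le2$ and $\|h\|_{L^2}\le C\delta^2$. Lemma 1(b) gives $\|\nabla h\|_{L^2}\le C\delta$. Thus $h$ is negligible.

Near $x_i$, the function $v+h$ is affine. At $x_i$ it has value $0$ and gradient $n(x_i)/\delta$, so its log transform has gradient $n(x_i)$. Hence $\mathcal N(v+h)=0$.

*Necessity.* Suppose $\lambda/\delta$ is bounded along a sequence. Apply the construction to $u\equiv1$. The rescaled full loss of $v+h$ is bounded along that sequence, while $v+h\to1$ and $\mathcal F_0(1)=\infty$. The lim inf condition fails.

*Sufficiency.* The lim inf condition follows from A.1, since $\mathcal N\ge0$. For the recovery sequence, let $\mathcal F_0(u)<\infty$, and define
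$$\Pi:L^1(\Omega)\to\mathbb R^N,\qquad\Pi z=\Big(\int_\Omega z\,\varphi_{x_i}\Big)_{i\le N}.$$
The space $C_c^\infty(\Omega\setminus\mathcal X)$ is dense in $L^1(\Omega)$, and $\Pi$ is continuous with finite-dimensional range. So $\Pi$ maps this space onto its whole range. Fix a linear right inverse
$$R:\Pi(L^1(\Omega))\to C_c^\infty(\Omega\setminus\mathcal X).$$
Since $\Pi u=0$, we have $\Pi(v+h)=O(\delta)$. Thus $R\Pi(v+h)$ is $O(\delta)$ in $C^1$, and is negligible. The function
$$u_\epsilon=v+h-R\Pi(v+h)$$
satisfies $\mathcal L(u_\epsilon)=\mathcal N(u_\epsilon)=0$. Its rescaled loss is therefore $\mathcal E_\epsilon(u_\epsilon)$, for any $\lambda$ and $\mu$. Lemmas 1 and 2 and a diagonal argument in $\theta$ finish the proof. $\square$

**Proof of Theorem 5.** Minimizers exist by the direct method. Also $\mathcal F_0\not\equiv\infty$: take for $\mathcal I$ the union of the balls concentric with the $B_{x_i}$ and of half their volume. By Theorem 4 with $\lambda=\infty$ and $\mu=0$, we have $\min\mathcal G_\epsilon\le M$ for small $\epsilon$, with $M$ independent of $\lambda$.

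Suppose the first assertion fails. Then there are $\epsilon_k\to0$, weights with $\lambda_k/\delta_k\to\infty$, and minimizers $u_k$ with $\mathcal L(u_k)>0$. After passing to a subsequence, $u_k\to u\in\mathrm{BV}(\Omega;\{-1,1\})$ with $\mathcal L(u)=0$, and $\int_Bu_k\ne0$ for one fixed ball $B=B_{x_i}$.

Since $u$ is not constant in $B$, there is $V\in C_c^\infty(B;\mathbb R^d)$ with $\int u\operatorname{div}V=1$. For small $|t|$, put $u_{k,t}=u_k\circ(\mathrm{id}+tV)^{-1}$. A change of variables gives
$$\mathcal E_{\epsilon_k}(u_{k,t})\le(1+C|t|)\,\mathcal E_{\epsilon_k}(u_k),\qquad\int_Bu_{k,t}=\int_Bu_k+t\int u_k\operatorname{div}V+O(t^2),$$
with $C$ depending only on $V$. The integrals over the other balls do not change.

For large $k$ we have $\int u_k\operatorname{div}V\ge\frac12$. A sufficiently small $t$, of sign opposite to $\int_Bu_k$, then lowers $\mathcal L$ by at least $c|t|$, with $c$ independent of $k$. Minimality forces $c\lambda_k/\delta_k\le CM$, a contradiction.

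Finally, a minimizer with $\mathcal L=0$ also minimizes the functional with $\lambda=\infty$. The second assertion follows from (M) and Theorem 4. $\square$
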